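\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\BT}{\textsf{Backtabbing}}

\title{This House Proves that Backtabbing is Hard\\ with Three or More Teams per Room}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The last preliminary rounds of a debating tournament are often silent: their results are withheld. Their pairings are public, however, and they are computed from the secret standings. We ask how hard it is to decide from the pairings whether a given team may have qualified. We consider $n$ teams, $k$ silent rounds, a known tie-breaking order, and a fixed number $r$ of teams per game, which score $r-1,\dots,1,0$ points. For $r=2$ we solve the problem in polynomial time. For every $r\ge3$, which includes the British Parliamentary format, we prove that it is \NP-complete. This holds even if we ask only about first place and are handed one list of results that explains the pairings. We also give an algorithm with running time $2^{O(k)}n^{O(1)}$, and show that time $2^{o(k)}n^{O(1)}$ is impossible for $r\ge3$ under the Exponential Time Hypothesis.
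\end{abstract}

\section{Introduction}

Debaters like suspense, provided that it is somebody else's. At many tournaments the judges do not announce the results of the last few preliminary rounds, so that nobody knows in advance who will \emph{break}, i.e., reach the knock-out phase. But even in these \emph{silent rounds} the teams must be told which room to go to, and the rooms are filled according to the standings. In the British Parliamentary format the best four teams meet in the top room, the next four in the second room, and so on. A team that walks in and finds three strong opponents has learned something. Debaters have turned such deductions into a craft, which they call \emph{backtabbing}.

Neumann and Wiese~\cite{NW} studied whether a debating team can still succeed, in two models. In a \emph{league} the fixtures are known and say nothing about the results. There the problem is \NP-hard with two remaining games per team. In a \emph{tournament} the fixtures follow from the results and are not known in advance. There the problem can be solved in time $n^{O(k^4)}$ for $n$ teams and $k$ remaining rounds, and it is fixed parameter tractable in $k+b$, where $b$ teams break.

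Silent rounds combine the two models: the fixtures are known \emph{and} they follow from the results. The league reduction does not apply, since its fixtures ignore the standings. The $n^{O(k^4)}$ algorithm does not apply either, since it treats teams with equal scores as interchangeable, whereas a pairing names the teams. So how hard is it for a team, waiting for the announcement of the break, to find out whether there is still hope?

\subsection{Our contribution}

We answer this question for every fixed number $r$ of teams per room, with points $r-1,\dots,1,0$. As in~\cite{NW}, we are given the current scores, and ties are broken by a fixed, known order that prefers our team $t_1$.

For $r\ge3$ the problem is \NP-complete (Theorem~\ref{thm:hard}). In a real tournament the pairings are certain to have some explanation, so we prove hardness even when one explanation is part of the input. The main difficulty is that all satisfying assignments of a formula must produce exactly the same pairings. We achieve this by letting teams climb and fall through the rooms along the lines of a lattice, storing information in how far they lag behind these lines.

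For $r=2$ the problem is polynomial time solvable for any number of rounds (Theorem~\ref{thm:two}). Here the pairings reveal the total score of every room, and what remains is an instance of 2-SAT.

Finally, for every fixed $r$ we solve the problem in time $2^{O(k)}n^{O(1)}$ (Theorem~\ref{thm:fpt}). Our reduction uses only linearly many rounds, so for $r\ge3$ the exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH). On the way we show that the number of teams whose score is still secret before the last round is bounded in terms of $k$ and the range of the initial scores, however many teams take part (Theorem~\ref{thm:leak}). We do not treat games that may end in a tie, so the comparison with soccer remains open.

\subsection{Other related work}

Elimination in leagues is solved by network flows for baseball~\cite{Schwartz} and is \NP-hard for soccer under the three-point rule~\cite{BGHS,KP}. The closest reconstruction problem that we know is due to P\'alv\"olgyi~\cite{Pal}, who showed that it is \NP-hard to decide whether a soccer table can arise from a given list of games. There the scores are public, while here they are seen only through the pairings. We are not aware of an earlier complexity result on backtabbing.

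The translation of bounded integer programs with two variables per inequality into 2-SAT is known, see Hochbaum et al.~\cite{HMNT}. In Lemma~\ref{lem:walk} we compare the standings with a random walk by summing the effects of rounding errors. This method comes from load balancing~\cite{RSW} and deterministic random walks~\cite{CDST}; our computation follows the pattern that Cooper and Ellis~\cite{CE} use for their liar machine.

\section{Three or More Teams per Room}

We start with the formal model. Fix $r\ge2$ and let $\Delta=r-1$; constants in $O(\cdot)$ may depend on $r$. There are $n$ teams, where $r$ divides $n$, with integer initial scores. Teams are ranked by score, and ties are broken by a given total order in which $t_1$ comes first. A \emph{pairing} is a partition of the teams into \emph{rooms} of size $r$, ordered from highest to lowest. Given pairings $D_1,\dots,D_k$, an \emph{outcome} assigns in each room of each round the \emph{prizes} $0,\dots,\Delta$ bijectively to the teams. \emph{Time} $\tau$ is the moment after $\tau$ rounds. An outcome is \emph{consistent} if, for each $0\le\tau<k$, every team ranks at time $\tau$ above all teams in lower rooms of $D_{\tau+1}$.

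\begin{definition}
An instance of $\BT_r$ consists of the initial scores, the tie-breaking order, pairings $D_1,\dots,D_k$, and a number $b$. The question is whether there is a consistent outcome in which $t_1$ breaks, i.e., at most $b-1$ teams finish with more points than $t_1$.
\end{definition}

\begin{theorem}\label{thm:hard}
For every fixed $r\ge3$, $\BT_r$ is \NP-complete, even if $b=1$ and a consistent outcome is supplied with the input. Under ETH, this case cannot be solved in time $2^{o(k)}n^{O(1)}$.
\end{theorem}

Membership in \NP{} is clear. For hardness, let $\varphi$ be a formula with variables $x_1,\dots,x_N$ and $m$ clauses. Clause $q$ has $z_q\le3$ distinct literals, either all positive or all negative. The usual reduction brings a 3-SAT formula into this form with linear blow-up: replace $\neg x$ by a new variable $x'$ and add the clause $\neg x\vee\neg x'$. Under ETH, satisfiability of $\varphi$ therefore cannot be decided in time $2^{o(N+m)}$~\cite{IPZ}. Set
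\[
L=100r^2,\qquad H=\Delta L/2,\qquad I=80m+8N+8,\qquad k=IL+L/2 .
\]
Our rooms are numbered $-I,\dots,I$ from lowest to highest. Thus $n,k=O(N+m)$.

\paragraph{The lattice.}
The \emph{height} of a team at time $\tau$ is its score minus $\Delta\tau/2$. A game does not change the total height of its participants. In $L$ rounds, a team that always wins rises by $H$, and a team that always comes last falls by $H$.

For $0\le i\le I$ and $-I\le j\le I+1$, the \emph{node} $(i,j)$ stands for time $iL$ and height $jH$. It lies on the \emph{up-line} $a=j-i$ and on the \emph{down-line} $c=j+i$, and we also denote it by $[a,c]$. Note that two lines can share a node only if they have the same parity. \emph{Phase} $i$ consists of the rounds $iL+1,\dots,(i+1)L$. In this phase, room $j$ has an \emph{up-leg} from $(i,j)$ to $(i+1,j+1)$ and a \emph{down-leg} from $(i,j+1)$ to $(i+1,j)$. Only the first half of phase $I$ is played.

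We give each clause $q$ its own multiple $c_q$ of $4$, from $(0,40m]$ if the clause is positive and from $(40m,80m]$ if it is negative. Let $c^*=80m+4$. The following lines are \emph{special}:
\begin{itemize}
\item the up-lines $0$ and $-8N-1$, and the down-line $c^*$;
\item for each variable $x_p$, the up-lines $-8p$, $-8p+2$ and $-8p+4$;
\item for each clause $q$, the down-line $c_q+1$.
\end{itemize}
A node is \emph{open} if it lies on a special line, and \emph{closed} otherwise. By the choice of $I$, all open nodes have $-I<j\le I$, and every special up-line meets every special down-line of the same parity in a node.

A literal $x_p$ of clause $q$ is represented by the node $[-8p+2,c_q]$, and a literal $\neg x_p$ by the node $[-8p+4,c_q]$. These nodes and the node $[0,c^*]$ are called \emph{late}. All other open nodes are \emph{ordinary}. We choose the numbers $c_q$ greedily so that no two late nodes have the same $j$. This is possible because each clause has $10m$ candidates and each earlier clause excludes at most $1+9$ of them; the node $[0,c^*]$ has a larger $j$ than all other late nodes.

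\paragraph{The teams and the pairings.}
Each room has $r-2$ \emph{fillers}, which stay there for all rounds. The other teams are \emph{runners}, and one of them starts on each leg of phase $0$. A runner that arrives at an open node continues along its line, into the neighbouring room. A runner that arrives at a closed node turns around and takes the leg of its own room that starts there. We call the runner that leaves an open node upwards its \emph{riser}, and the one that leaves it downwards its \emph{sinker}.

In each round, a room consists of its fillers and the runners of its two current legs, with one exception. At a late node $(i,j)$ the change of rooms is postponed by one round: in round $iL+1$ the sinker still plays in room $j$ and the riser in room $j-1$. This defines $D_1,\dots,D_k$.

Each special line is followed by a single team throughout. The team of up-line $0$ is $t_1$, and the team of down-line $c_q+1$ is the \emph{clause team} of $q$. The tie-breaking order starts with the teams of the special up-lines, $t_1$ first, and ends with the teams of the special down-lines. Hence at every open node the riser wins a tie against the sinker.

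The \emph{lag} of a runner is its distance below its current line. At time $\tau$ this is $aH+\Delta\tau$ minus its score on up-line $a$, and $cH$ minus its score on down-line $c$. At the node $(i,j)$, both expressions equal $jH$ minus its height. Intuitively, $x_p$ is true if the team of up-line $-8p+2$ has lag $2$, and false if it has lag $1$.

We specify the initial scores of the runners by their lags. A runner starting at a closed node has lag $-6$ on an up-leg and lag $6$ on a down-leg. Both runners starting at an open node have lag $0$ if the node is on a special up-line, lag $z_q-1$ if it is on down-line $c_q+1$, and lag $4$ if it is on down-line $c^*$. The fillers of room $j$ have score $(j+\frac12)H$, except that one filler of room $I$ has $4r$ points less. Thus the initial average height in room $I$ is
\[
Z=(I+\tfrac12)H-4 .
\]
Adding a common number to all scores would make them non-negative. This completes the instance.

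For an outcome, let $\lambda(a,c)$ and $\mu(a,c)$ be the lags of the riser and of the sinker of the open node $[a,c]=(i,j)$ at time $iL$.

\begin{proposition}\label{pro:rules}
Every consistent outcome has the following properties.
\begin{enumerate}[(i)]
\item On an up-leg the lag never decreases. On a down-leg it decreases by the points scored.
\item At an ordinary node $\lambda\le\mu$. At a late node $\mu\le\lambda-1$.
\item If $(i,j)$ represents a literal of clause $q$, then its sinker or the clause team of $q$ scores at least one point in round $iL+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Property (i) follows from the definition of the lag. At an ordinary node the riser plays round $iL+1$ in the higher room. At a late node the sinker does, although it would lose a tie. This gives (ii). For (iii), the clause team leaves the node $(i,j+1)$ downwards, so both teams play round $iL+1$ in room $j$.
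\end{proof}

\begin{lemma}\label{lem:sound}
If $t_1$ finishes first in a consistent outcome, then $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
The $r$ best teams always play each other, so the sum of the $r$ largest heights never decreases. Hence $t_1$ finishes at height at least $Z$, that is, with lag at most $4$. Proposition~\ref{pro:rules} gives, for every $p$ and all nodes $[-8p+4,c]$ with $c\le c^*$,
\[
\lambda(-8p+4,c)\le\lambda(-8p+4,c^*)\le\mu(-8p+4,c^*)\le\mu(0,c^*)\le\lambda(0,c^*)-1\le3 .
\]
Moreover, $\lambda\ge0$ on all special up-lines. We set $x_p$ to true if and only if $\lambda(-8p+2,40m)\ge2$.

Consider a clause $q$. Its clause team starts with lag $z_q-1$ and has lag at least $0$ at the ordinary node $[-8N-1,c_q+1]$. So it scores at most $z_q-1$ points before that node. The $z_q$ games in (iii) take place in different rounds of this period. Hence the sinker scores in one of them, say the one of the late node $[a,c_q]$. The next node $[a-2,c_q]$ of this sinker is ordinary, and so
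\begin{equation}\label{eq:gap}
\lambda(a,c_q)\ge\mu(a,c_q)+1\ge\mu(a-2,c_q)+2\ge\lambda(a-2,c_q)+2 .
\end{equation}
If the literal is $x_p$, this shows $\lambda(-8p+2,c_q)\ge2$. Since $c_q\le40m$, the variable is true. If the literal is $\neg x_p$, it shows $\lambda(-8p+2,c_q)\le3-2$. Since $c_q>40m$, the variable is false.
\end{proof}

\begin{lemma}\label{lem:complete}
A consistent outcome always exists and can be computed in polynomial time. If $\varphi$ is satisfiable, then there is one in which $t_1$ finishes first.
\end{lemma}

\begin{proof}
We build an outcome from numbers $y_1,\dots,y_N\in\{1,2\}$ and $\sigma\in\{3,4\}$. Call the literal $x_p$ \emph{good} if $y_p=2$, and the literal $\neg x_p$ good if $\sigma-y_p\ge2$. For the first claim take $\sigma=4$ and all $y_p=2$. For the second, take $\sigma=3$ and a satisfying assignment, and let $y_p=2$ exactly for its true variables. In both cases we can \emph{pick} one good literal in each clause.

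\emph{Target lags.} We label the open nodes $[a,c]$. If $a$ is even, the label is given by the following table.
\[
\begin{array}{c|ccccc}
 & a=-8p & a=-8p+2 & a=-8p+4 & a=0 & a>0\\\hline
c\le0 & 0&0&0&0&\\
0<c<c^* & 0&y_p&\sigma&0&\\
c\ge c^* & \sigma&\sigma&\sigma&\sigma+1&4
\end{array}
\]
The nodes of up-line $-8N-1$ have label $0$. The label of $[a,c_q+1]$ is the number of late nodes $[a',c_q]$ with $a'<a$ whose literal was not picked.

Each end of a leg gets a \emph{target}. At an open node the target is the label, except that for the two down-legs at a late node it is the label minus one. At a closed node the target is $6$ for the legs of the room below and $-6$ for the legs of the room above. The targets agree with the initial lags, and each runner has the same target on arriving at a node and on leaving it.

A runner normally takes the prize $\Delta$ on an up-leg and $0$ on a down-leg. It \emph{slips} if it takes $\Delta-1$ or $1$, respectively. To meet its targets on a leg of a phase $i<I$, it has to slip $d$ times, where $d$ is the target at the upper end minus the target at the lower end.

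We claim that $0\le d\le12$. All targets at open nodes lie in $[0,5]$, so $1\le d\le12$ if some end is closed. On special lines the claim can be read off the labels. The only other legs with two open ends are the down-legs from up-line $-8p+4$ to $-8p+2$ and from $-8p+2$ to $-8p$. For them it follows from $\sigma-1\ge y_p$ and $y_p-1\ge0$. If such a leg leaves the node of a picked literal, then $d\ge1$, because that literal is good.

\emph{The results.} For each late node $(i,j)=[a,c]$ we schedule two slips in round $iL+1$.
\begin{itemize}
\item In room $j-1$, the runner leaving $[a-1,c-1]$ upwards slips. This node is closed, so its leg has $d\ge1$.
\item In room $j$, the sinker slips if $[a,c]$ represents a picked literal. Otherwise the runner leaving $[a+1,c+1]$ downwards slips. It is either a clause team with $d=1$, or it leaves the closed node $[1,c^*+1]$.
\end{itemize}
Late nodes with the same $i$ concern disjoint pairs of rooms, since they all have $j\equiv i\pmod 2$. All remaining slips are placed in rounds $2,\dots,13$ of the phase for up-legs and in rounds $14,\dots,25$ for down-legs. In phase $I$ nobody slips, for the moment. Since $\Delta\ge2$, the two runners of a room always receive different prizes. The fillers receive the other prizes in reverse order of their ranking. We now check that this outcome is consistent.

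\emph{Comparisons with fillers.} All lags stay in $[-6,6]$. Hence the heights of the two runners about to play in room $j$ lie in $[jH-6,(j+1)H+6]$, and their sum is within $12$ of $(2j+1)H$. The total height of the room changes only when runners are exchanged. At an ordinary node the change is $0$. At a late node it is at most $\Delta$ in absolute value, and at most two late nodes concern room $j$. So the total stays within $4r+2\Delta$ of $r(j+\frac12)H$, and the average height of the fillers stays within $6r+12\le10r$ of $(j+\frac12)H$.

If two fillers of a room differ by $\delta\ge0$, then after the next round they differ by at most $\max\{\delta,\Delta\}$. Thus they never differ by more than $4r$, and every filler stays within $14r$ of $(j+\frac12)H$. As $H/2\ge150r$, every filler is ranked correctly against all teams of other rooms.

\emph{Comparisons of runners.} Let $\tau<k$, and write $\tau=iL\pm e$ with $0\le e\le L/2$. Up to errors of at most $6$, the runners of room $j$ have heights $jH+\Delta e/2$ and $(j+1)H-\Delta e/2$, and those of room $j-1$ have heights $jH-\Delta e/2$ and $(j-1)H+\Delta e/2$. Three of the four pairs are thus in the correct order by a margin of at least $H-12$. The fourth pair consists of the two runners that meet at the node $(i,j)$.

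One of these is on an up-leg and the other on a down-leg, and they never slip in the same round. For the first round of a phase this holds because up-legs slip there only when leaving a node with $c\equiv3\pmod4$, and down-legs only when leaving a node with $c\equiv0$ or $1$. So in every round the runner on the up-leg gains at least $\Delta-1\ge1$ on the other. Consequently, if the runner arriving from room $j$ is at least level at time $iL$, then it is strictly ahead before that time. There are three cases.
\begin{itemize}
\item At a closed node it is $12$ ahead at time $iL$. It stays in room $j$, and its lead grows.
\item At an ordinary node the two are level at time $iL$. The riser wins the tie, moves to room $j$, and is strictly ahead afterwards.
\item At a late node the sinker is one point ahead at time $iL$, and correctly stays in room $j$. At time $iL+1$ the riser is at least level and wins a tie. Afterwards it is strictly ahead.
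\end{itemize}
Hence the outcome is consistent.

\emph{The finish.} Let $\sigma=3$. Then $t_1$ enters room $I$ at the node $(I,I)$ with lag $4$ and finishes at height $Z$. All teams of lower rooms finish below $Z$. No late node concerns room $I$, so its total height is still $rZ$. We change its results in phase $I$ so that all of its teams finish at height $Z$.

Its other runner starts the phase with lag $6$. We let it slip in the first two rounds, so it finishes at $Z$. From then on the fillers share the prizes $1,\dots,\Delta-1$. At this moment their heights are integers with average $Z$, differing by at most $4r$. Group the remaining rounds into pairs. If each filler takes some prize $w$ and then $\Delta-w$, all their heights are restored. By exchanging the second prizes of two fillers that had consecutive first prizes, we can instead move one point from any filler to any other. At most $4r^2$ such transfers bring all fillers to $Z$, and $2+8r^2\le L/2$. Meanwhile the fillers stay within $5r$ of $Z$, so the comparisons above remain valid. Nobody finishes with more points than $t_1$.
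\end{proof}

Lemmas~\ref{lem:sound} and~\ref{lem:complete}, together with $n,k=O(N+m)$, prove Theorem~\ref{thm:hard}.

\section{Algorithms}

In this section $b$ is part of the input. Let $U_\tau(x)$ be the set of teams with at least $x$ points at time $\tau$. A \emph{prefix} of a pairing consists of some number of its highest rooms and a subset of the next room. It \emph{splits} that room if the subset is proper and non-empty. There are at most $2^r$ prefixes of each size. In a consistent outcome, $U_\tau(x)$ is a prefix of $D_{\tau+1}$ for all $\tau<k$. No pairing constrains the results of the last round, so we deal with it first.

\begin{proposition}\label{pro:last}
Suppose that $t_1$ has $x$ points at time $k-1$. From the sets $U_{k-1}(x')$ with $|x'-x|\le r$ we can decide in polynomial time whether some results of round $k$ let $t_1$ break.
\end{proposition}

\begin{proof}
The teams in $U_{k-1}(x+r)$ finish above $t_1$, and those outside $U_{k-1}(x-r)$ finish below it. The scores of all other teams are known. We try each result of the game of $t_1$, and choose in every other room a result that leaves the fewest teams ahead of $t_1$.
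\end{proof}

\subsection{Two teams per room}

With two teams per room, an overtaking can happen in only one way. This gives away the total score of every room.

\begin{lemma}\label{lem:sums}
Let $r=2$. For each $\tau<k$ and each room of $D_{\tau+1}$, we can compute in polynomial time a number that equals the total score of this room at time $\tau$ in every consistent outcome.
\end{lemma}

\begin{proof}
Fix $j$ and let $A_\tau$ be the union of the $j$ highest rooms of $D_{\tau+1}$. It suffices to compute the total score of $A_\tau$ at time $\tau$, which is known for $\tau=0$. In round $\tau$ the teams of $A_{\tau-1}$ gain exactly $j$ points. Match each $u\in A_{\tau-1}\setminus A_\tau$ with its own $v\in A_\tau\setminus A_{\tau-1}$, and consider the score of $v$ minus the score of $u$. If $v$ wins a tie against $u$, then in round $\tau$ this difference goes from at most $-1$ to at least $0$. Otherwise it goes from at most $0$ to at least $1$. It changes by at most one, so its new value is exactly $0$ or exactly $1$, respectively. The total of $A_\tau$ is the previous total plus $j$ plus these known differences.
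\end{proof}

We introduce an integer variable $s_v^\tau$ for the score of team $v$ at each time $\tau<k$. The value $s_v^0$ is given, and $s_v^\tau\in[s_v^0,s_v^0+\tau]$. We impose the following constraints, wherever the variables exist.
\begin{itemize}
\item $0\le s_v^{\tau+1}-s_v^\tau\le1$ for every team $v$.
\item If $u$ is in a higher room of $D_{\tau+1}$ than $v$, then $s_u^\tau-s_v^\tau\ge0$, and $s_u^\tau-s_v^\tau\ge1$ if $v$ wins a tie against $u$.
\item If $\{u,v\}$ is a room of $D_{\tau+1}$ and $w$ is its number from Lemma~\ref{lem:sums}, then $s_u^\tau+s_v^\tau=w$ and $s_u^{\tau+1}+s_v^{\tau+1}=w+1$.
\end{itemize}
Every consistent outcome gives a solution. Conversely, in a solution exactly one team of each room gains a point, so it describes the first $k-1$ rounds of a consistent outcome.

We enumerate the $O(kn^5)$ choices of $x$ and of the five prefixes in Proposition~\ref{pro:last}. For each choice that lets $t_1$ break, we add the corresponding bounds on the variables $s_v^{k-1}$ and test feasibility. Every constraint has at most two variables, with coefficients $\pm1$. Hence it can be written with 2-clauses over Boolean variables $[s\ge z]$ for the polynomially many relevant $z$, as in~\cite{HMNT}. For example, $s+s'\ge w$ becomes $[s\ge z+1]\vee[s'\ge w-z]$ for all $z$. We add the implications $[s\ge z+1]\Rightarrow[s\ge z]$ and solve the resulting 2-SAT instance.

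\begin{theorem}\label{thm:two}
$\BT_2$ can be solved in polynomial time.
\end{theorem}

\subsection{Few silent rounds}

Now let $r$ be any constant. Our dynamic program sweeps through the table from low to high scores and handles all rounds at once. To bound its number of states, we show that the sizes $F_\tau(x)=|U_\tau(x)|$ are nearly independent of the outcome.

Let $S$ be the shift $(Sf)(x)=f(x-1)$, and let $P=(1+S+\dots+S^\Delta)/r$. If each score group split into $r$ exactly equal parts in every round, we would have $F_\tau=P^\tau F_0$. Let $E_\tau=F_\tau-P^\tau F_0$ be the error of this prediction.

\begin{lemma}\label{lem:walk}
There is a constant $\gamma=\gamma(r)$ such that every consistent outcome satisfies
\[
|E_\tau(x)|\le\gamma\sqrt\tau\qquad\text{and}\qquad|E_{\tau+2}(x+\Delta)-E_\tau(x)|\le\gamma
\]
for all $x$ and all $\tau$ for which the terms are defined.
\end{lemma}

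\begin{proof}
Write the number of teams of $U_\tau(x)$ that receive the prize $p$ in round $\tau+1$ as $F_\tau(x)/r+e_p(x)$. Then $\sum_pe_p=0$, and $|e_p(x)|\le1$ because at most one room is split. Hence
\[
F_{\tau+1}=PF_\tau+\sum_{p=0}^\Delta(S^p-1)e_p=PF_\tau+(1-S)g_\tau
\]
for a function $g_\tau$ bounded by $r^2$ in absolute value. It follows that
\begin{align*}
E_\tau&=\sum_{u=0}^{\tau-1}(1-S)P^ug_{\tau-1-u},\\
E_{\tau+2}-S^\Delta E_\tau&=(1-S)(g_{\tau+1}+Pg_\tau)+\sum_{u=0}^{\tau-1}(P^2-S^\Delta)(1-S)P^ug_{\tau-1-u}.
\end{align*}
For a polynomial in $S$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. The coefficients of $P^u$ are log-concave, hence unimodal, and the largest is $O((u+1)^{-1/2})$ by the local central limit theorem. The norm $\|(1-S)P^u\|$ is twice this largest coefficient, which gives the first bound.

The polynomial $P^2-S^\Delta$ and its derivative vanish at $S=1$, so it is divisible by $(1-S)^2$. Furthermore,
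\[
\|(1-S)^3P^u\|\le\|(1-S)P^{\lfloor u/3\rfloor}\|^3=O((u+1)^{-3/2}).
\]
This is summable, which gives the second bound.
\end{proof}

The first bound limits how much silent rounds can hide.

\begin{theorem}\label{thm:leak}
Suppose that the initial scores differ by at most $R$, and let $\tau<k$. Then all but $O(\sqrt k\,(R+k))$ teams have the same score at time $\tau$ in all consistent outcomes.
\end{theorem}

\begin{proof}
For each $x$, the possible sets $U_\tau(x)$ are prefixes of the same pairing, and their sizes differ by $O(\sqrt k)$. So they agree outside $O(\sqrt k)$ consecutive rooms. Only $R+\Delta k$ values of $x$ need to be considered.
\end{proof}

We turn to the dynamic program. A gap of more than $rk$ between consecutive initial scores can be shortened to $rk$ without affecting any ranking. Thus we may assume that all scores lie in $[0,X]$ at all times, where $X=rkn$.

For $\tau<k$, a \emph{cut} at $(\tau,x)$ is a pair $(U_\tau(x),\Pi_\tau(x))$ of a prefix of $D_{\tau+1}$ and a set of prizes. The second entry records the prizes that the members of $U_\tau(x)$ receive in round $\tau+1$ in the room that $U_\tau(x)$ splits. It is empty if no room is split or if $\tau=k-1$. Let $V_\tau(x)=U_\tau(x)\setminus U_\tau(x+1)$. A family of cuts comes from a consistent outcome if and only if the following hold for all $\tau$ and $x$.
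\begin{enumerate}[(a)]
\item $U_0(x)$ agrees with the initial scores. $U_\tau(x)$ contains all teams if $x\le0$, and none if $x>X$.
\item $U_\tau(x+1)\subseteq U_\tau(x)$. If two teams of $V_\tau(x)$ are in different rooms of $D_{\tau+1}$, then the one in the higher room wins their tie.
\item If $\tau<k-1$, each team of $V_\tau(x)$ lies in $V_{\tau+1}(x+p)$ for some $p\in\{0,\dots,\Delta\}$, which we call its prize. In each room of $D_{\tau+1}$, list the prizes of the members of $V_\tau(x)$, and add $\Pi_\tau(x+1)$ if $U_\tau(x+1)$ splits this room. The list has no repetition, and it equals $\Pi_\tau(x)$ if $U_\tau(x)$ splits the room.
\end{enumerate}
Necessity is clear. Conversely, (a) and (b) give each team one score at each time, and these scores produce the pairings. By downward induction on $x$, (c) shows that the prizes in each room are distinct. To express that $t_1$ can break, we add:
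\begin{enumerate}[(a)]\setcounter{enumi}{3}
\item If $t_1\in V_{k-1}(x)$, then the test of Proposition~\ref{pro:last} succeeds.
\end{enumerate}

For an integer $\xi$, \emph{column} $\xi$ consists of the cuts at $(\tau,\xi+\lfloor\Delta\tau/2\rfloor)$ for $\tau=0,\dots,k-1$.

\begin{lemma}\label{lem:columns}
For each $\xi$ we can compute in time $2^{O(k)}n^{O(1)}$ a list of $2^{O(k)}$ candidates that contains column $\xi$ of every consistent outcome.
\end{lemma}

\begin{proof}
The predictions $P^\tau F_0$ can be computed in polynomial time. From time $\tau$ to time $\tau+2$ the column moves by exactly $\Delta$ points. By Lemma~\ref{lem:walk}, the sizes of the first two prefixes have at most $2\gamma+1$ possible values each. So does each later size, once the size two steps earlier is fixed. For a given size there are at most $4^r$ cuts. This yields at most $(4^r(2\gamma+1))^k$ candidates.
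\end{proof}

Each instance of (a)--(d) involves at most $2r+1$ consecutive columns, and outside an interval of $O(kn)$ columns all cuts are fixed by (a). We build a layered graph with one layer for each window of $2r+1$ consecutive columns that meets this interval. Its vertices are the tuples of candidates that satisfy all conditions within the window. Vertices of consecutive layers are adjacent if they agree on their common columns. Then $t_1$ breaks in some consistent outcome if and only if there is a path that passes once through every layer in order. The graph has $O(kn)$ layers with $2^{O(k)}$ vertices each.

\begin{theorem}\label{thm:fpt}
For every fixed $r\ge2$, $\BT_r$ can be solved in time $2^{O(k)}n^{O(1)}$.
\end{theorem}

\end{document}
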